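# The Price of Model Uncertainty in Residuals-Based Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model-uncertainty-aware residuals-based sample average approximation (MUR-SAA) of Tsang, Shehadeh, and Bayraksan, which combines $M$ regression models to solve a contextual stochastic program at a given covariate. Its finite-sample guarantee leaves one term uncontrolled: the probability that misspecified models receive too much weight. We construct covariate-dependent weights that remove this term. Suppose that the $N$ observations are i.i.d., the noise is additive and independent of the covariates, the cost is Lipschitz, and the candidates are fixed in advance. Suppose also that a known number $\tau$ bounds the noise scale and the oscillation of each candidate's error. For a prescribed $\eta$, at every covariate outside a deterministic set of probability at most $\eta$, and for every $\delta\le 1/e$, the error due to model uncertainty is, with probability at least $1-\delta$, at most of order
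$$\eta^{-1/2}\Big(D+\tau\sqrt{\log M\,\log(1/\delta)/N}\Big).$$
Here $D$ is the error of the best candidate, and no candidate needs to be correct. This bound, capped at $\tau$, is minimax optimal for $\eta\le1/5$ and $\delta\le e^{-3}$. When some candidate is correct and $N$ is large, we also determine, up to absolute constants, the price of using one procedure over ranges of $\eta$ and $\delta$. Two further guarantees cover candidates fitted to the same data.

**Keywords:** Contextual stochastic optimization; Model uncertainty; Finite-sample guarantees; Minimax optimality

## 1. Introduction

Our starting point is the contextual stochastic optimization (CSO) problem
$$v^\star(z):=\inf_{x\in\mathcal X}\big\{h^\star(x):=\mathbb E[c(x,\xi)\mid Z=z]\big\},\tag{1}$$
in which a decision $x$ is chosen after the covariate $Z=z$ is observed and before the random vector $\xi$ is revealed. The distribution is known only through data $\mathcal D_N=\{(z^i,\xi^i)\}_{i=1}^N$.

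Residuals-based methods generate scenarios for (1) by adding regression residuals to a prediction at $z$ (Ban et al., 2019; Kannan et al., 2024, 2025). To avoid relying on one regression model, Tsang et al. (2026) proposed MUR-SAA, which optimizes against an ambiguity set centered at $M$ candidate models with weights $\widehat w$. Their main statistical results, Theorems 8–10, have the form
$$\operatorname{Prob}\big(|\widehat v_N(z)-v^\star(z)|>\kappa\big)\le \overline K e^{-\overline\beta}+\operatorname{Prob}\Big(\sum_{m\notin\mathcal M_0}\widehat w_m>\frac{\kappa'}{3V(z)}\Big).\tag{2}$$
Here $\mathcal M_0$ indexes the correct models, $V(z)$ measures misspecification, and $\kappa'$ is $\kappa$ less an allowance for the ambiguity radius.

Bound (2) has three limitations. First, its last term, which represents the cost of model uncertainty, is not estimated. The accompanying consistency results assume that the weights concentrate on $\mathcal M_0$. Second, for small $\kappa$ this term equals one if no candidate is correct. Third, every estimator must concentrate in the supremum norm, and the exponent $\overline\beta$ is limited by the slowest of them.

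Other work does not close this gap. Cui et al. (2025) and Neria (2026) study averaging and selection for downstream decisions, but do not give minimax deviation bounds at a given covariate. Statistical aggregation attains the optimal excess mean-square error $(\log M+\log(1/\delta))/N$ (Tsybakov, 2003; Lecué and Rigollet, 2014); see Høgsgaard et al. (2026) for recent developments. That error is integrated over the covariate, so the set of covariates at which an aggregate is inaccurate may change with the data. Guarantee (2) instead fixes $z$ first. Ben-Hamou and Guyader (2023) obtain pointwise deviation bounds for Lipschitz regression by the median-of-means method, without model uncertainty. We show that fixing $z$ changes both the optimal aggregation rate and the procedures that can attain it.

### 1.1. Summary of main contributions

All results assume i.i.d. data, independent additive noise, and a Lipschitz cost. Unless stated otherwise, the candidates are fixed and a scale $\tau$ as in Assumption 2 is known.

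- We construct weights for which MUR-SAA has an explicit sub-Gaussian guarantee, at all confidence levels, outside a deterministic set of covariates of prescribed probability (Theorem 1). The guarantee has no weight term and needs no correct model. A second construction gives a bound at every covariate (Theorem 2).
- For fitted candidates that satisfy the estimation assumptions of Tsang et al. (2026), with one model correct, we replace the last term of (2) by an explicit exponential and obtain consistency without assuming weight consistency (Theorem 3). With refitting, a mean-square bound on one candidate can replace uniform concentration of all of them (Theorem 4).
- We prove a lower bound that matches Theorem 1, for both optimal values and decisions. We also show that procedures with optimal mean-square error pay a factor $M$ instead of $\log M$ at high confidence levels (Theorem 5).
- For a procedure that must serve all $\eta\in[\eta_1,\eta_2]$ and all $\log(1/\delta)\in[\ell_1,\ell_2]$, we show that, with a correct candidate and large $N$, the optimal factor is of order $R\log M/\log(1+R)$, where $R=\min\{M,\eta_2/\eta_1,\ell_2/\ell_1\}$ (Theorem 6).

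We use several known tools: the loss of Huber (1964), pairwise differencing (Honoré and Powell, 1994), averaged exponential weights (Cesa-Bianchi and Lugosi, 2006; Juditsky et al., 2008), medians in metric spaces (Nemirovsky and Yudin, 1983; Hsu and Sabato, 2016), and intersections of confidence sets across scales (Lepski, 1991; Devroye et al., 2016). Our lower bounds follow the constrained-risk principle of Brown and Low (1996); see Cai et al. (2007) for a related conflict between global and local risks.

### 1.2. Structure of the Paper

Section 2 defines the model and the weights. Section 3 gives a stability inequality, Section 4 the upper bounds, and Section 5 the lower bounds. Section 6 concludes. Proofs are in Appendix A.

### 1.3. Notation

We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the supremum norm. The covariate takes values in $\mathcal Z$ and has law $\mu$. The variables $Z'$ and $\varepsilon'$ are independent copies of $Z$ and $\varepsilon$. The confidence parameter is $\ell=\log(1/\delta)$. The symbols $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line. We set $0/0=0$ and $a/0=\infty$ for $a>0$. All maps are assumed measurable, and ties are broken by the smallest index.

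## 2. The MUR-SAA Model with Localized Weights

### 2.1. The MUR-SAA Formulation

**Assumption 1.** The data are i.i.d. copies of $(Z,\xi)$, where $\xi=f^\star(Z)+\varepsilon$ lies in a closed convex set $\Xi\subseteq\mathbb R^{d_\xi}$ and $\varepsilon$ is centered and independent of $Z$. For every $x\in\mathcal X$, the function $c(x,\cdot)$ is $L$-Lipschitz on $\Xi$. The value $v^\star(z)$ is finite.

We use the version $h^\star(x)=\mathbb E\,c(x,\operatorname{proj}_\Xi(f^\star(z)+\varepsilon))$ of the conditional expectation. For a regression function $f$, let
$$\widehat h_N(f;x)=\frac1N\sum_{i=1}^N c\big(x,\operatorname{proj}_\Xi(f(z)+\xi^i-f(z^i))\big).$$
Given candidates $f_1,\dots,f_M$, with $M\ge2$, and a probability vector $\widehat w$, the MUR-SAA problem is
$$\widehat v_N(z)=\inf_{x\in\mathcal X}\Big\{\widehat H(x):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{f\sim\mathbb P}\,\widehat h_N(f;x)\Big\}.\tag{3}$$
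Here $\mathcal P$ is any nonempty subset of the 1-Wasserstein ball of radius $r$ around $\sum_m\widehat w_m\delta_{f_m}$, with ground metric $\|\cdot\|_\infty$. This covers the $p$-Wasserstein sets of Tsang et al. (2026), their sample robust sets with radii at most $r$, and their model averaging formulation ($r=0$). The radius may depend on the data.

Except in Section 4.2, the candidates are deterministic. They may be fitted to a separate sample, in which case all statements are conditional on that sample. Adding a constant to $f$ does not change $\widehat h_N(f;x)$, so we measure the error of $f$ by
$$D(f)^2=\mathbb E\|(f-f^\star)(Z)-(f-f^\star)(Z')\|^2\le 2\|f-f^\star\|_{L^2(\mu)}^2 .$$
Let $g_m=f_m-f^\star$, $D_m=D(f_m)$, and $D=\min_mD_m$.

**Assumption 2.** A number $\tau>0$ is given such that:

(a) $\operatorname{Prob}(\|\varepsilon-\varepsilon'\|\le\tau)\ge1/2$;

(b) $\|g_m(z)-g_m(z')\|\le\tau$ for all $m\in[M]$ and $z,z'\in\mathcal Z$.

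Part (a) does not restrict the tails of the noise. Both parts hold for large $\tau$ when the functions are continuous and $\mathcal Z$ is compact.

### 2.2. Localized Weights

We first compute weights that do not depend on $z$. Let $\psi(u)=\|u\|^2/2$ if $\|u\|\le2\tau$, and $\psi(u)=2\tau\|u\|-2\tau^2$ otherwise. For a sequence of observations, let the loss of model $m$ on the $t$th pair be
$$Y_{t,m}=\psi\big([\xi^{2t}-f_m(z^{2t})]-[\xi^{2t-1}-f_m(z^{2t-1})]\big).$$
Define probability vectors $\pi_t$ by
$$\pi_{t,m}\propto\exp\Big(-\lambda\sum_{s<t}Y_{s,m}\Big),\qquad\lambda=\frac1{64\tau^2}.$$
The *block weight* of $4n$ observations is $n^{-1}\sum_{t=n+1}^{2n}\pi_t$.

For an integer $1\le k\le N/4$, let $n_k=\lfloor N/(4k)\rfloor\ge N/(8k)$. Form $k$ disjoint blocks of $4n_k$ observations, and let $p^k$ be the average of their block weights.

Once $z$ is observed, we compare models through the pseudometric
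$$d_z(f,f')=\frac1N\sum_{i=1}^N\|(f-f')(z)-(f-f')(z^i)\|.$$
For a probability vector $p$ on $[M]$, define the *majority radius*
$$\rho_p(f)=\min\Big\{s\ge0:\sum_{m:\,d_z(f,f_m)\le s}p_m>\tfrac12\Big\},$$
and write $\rho_k$ for $\rho_{p^k}$. The *localization of $p$ at $m$* is $p$ conditioned on the set $\{m':d_z(f_m,f_{m'})\le\rho_p(f_m)\}$.

**Definition 2.1** (Single-scale weights). Given $k$, let $\widehat m$ minimize $\rho_k(f_m)$ over $[M]$, and let $\widehat w$ be the localization of $p^k$ at $\widehat m$.

**Definition 2.2** (Multiscale weights). Given $\eta_0\in(0,1]$, let $\mathcal K=\{1,2,4,\dots\}\cap[1,N/4]$ and
$$s_k=200\,\tau\sqrt{\frac{k\log M}{\eta_0N}},\qquad \mathcal I_k=\{m:\rho_{k'}(f_m)\le4s_{k'}\text{ for all }k'\in\mathcal K,\ k'\ge k\}.$$
Let $\widehat k$ be the smallest $k\in\mathcal K$ with $\mathcal I_k\neq\emptyset$. Let $\widehat m$ minimize $\rho_{\widehat k}(f_m)$ over $\mathcal I_{\widehat k}$, and let $\widehat w$ be the localization of $p^{\widehat k}$ at $\widehat m$.

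For $N\ge4$, the largest $k\in\mathcal K$ exceeds $N/8$ and so has $s_k\ge\tau$. Since $d_z(f_m,f_{m'})\le2\tau$, this $k$ has $\mathcal I_k=[M]$, and $\widehat k$ exists. Both definitions only specify the weights, so the solution methods of Tsang et al. (2026) remain available for (3).

## 3. Quantitative Stability Analysis

Define
$$U_N(z)=\sup_{x\in\mathcal X}|\widehat H(x)-h^\star(x)|,\qquad S_N(z)=\sup_{x\in\mathcal X}|\widehat h_N(f^\star;x)-h^\star(x)|.$$
Then $|\widehat v_N(z)-v^\star(z)|\le U_N(z)$, and every solution $\widehat x$ of (3) satisfies $h^\star(\widehat x)-v^\star(z)\le2U_N(z)$. We therefore state our upper bounds for $U_N$.

The term $S_N$ is the ordinary sampling error of a decision-maker who knows $f^\star$. Any standard SAA bound applies to it, including Assumption 7 of Tsang et al. (2026). The effect of model uncertainty is captured by
$$T_N(z)=\max_{m:\,\widehat w_m>0}d_z(f_m,f^\star).$$
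Under Assumption 2(b), we always have $T_N(z)\le\tau$.

**Proposition 1.** *Under Assumption 1, the following hold for every realization of the data, even if the candidates depend on the data.*

*(i) $U_N(z)\le S_N(z)+2Lr+L\,T_N(z)$.*

*(ii) If $\widehat w$ is the localization of $p$ at $\widehat m$, then $T_N(z)\le2\rho_p(f_{\widehat m})+\rho_p(f^\star)$. If, in addition, $\widehat m$ minimizes $\rho_p(f_m)$ over all candidates, then $T_N(z)\le5\rho_p(f^\star)$.*

Thus a majority of accurate models under $p$ suffices, however inaccurate the other models are at $z$.

## 4. Finite-Sample and Asymptotic Properties

### 4.1. Guarantees for Given Candidates

Our main upper bound concerns the multiscale weights, which depend on neither $D$ nor the confidence level.

**Theorem 1.** *Under Assumptions 1–2, there is a deterministic function $\Phi:\mathcal Z\to[0,\infty]$ with $\int\Phi\,d\mu\le1$ that has the following property. Let $N\ge4$ and $0<\eta_0\le\eta\le1$, and use the weights of Definition 2.2. For every $z$ with $\Phi(z)\le1/\eta$ and every $\ell\ge1$, with probability at least $1-e^{-\ell}$,*
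$$U_N(z)\le S_N(z)+2Lr+\frac{CL}{\sqrt{\eta_0}}\left(D+\tau\sqrt{\frac{\ell\log M}{N\log(e\eta/\eta_0)}}\right).\tag{4}$$

By Markov's inequality, the excluded set $\{\Phi>1/\eta\}$ has probability at most $\eta$. It does not depend on the data, $N$, or $\ell$. Taking $\eta=\eta_0$, we obtain for all remaining $z$ and all $\kappa>0$
$$\operatorname{Prob}\Big(U_N(z)>S_N(z)+2Lr+\frac{CLD}{\sqrt{\eta_0}}+\kappa\Big)\le \exp\Big(1-\frac{\eta_0N\kappa^2}{C^2L^2\tau^2\log M}\Big).$$
In contrast to (2), this bound has an explicit exponent and no weight term. Apart from $M$ and $\tau$, the candidates enter only through the best one.

The single-scale weights give a bound at every covariate.

**Theorem 2.** *Under Assumptions 1–2, use the weights of Definition 2.1 with $1\le k\le N/4$. There is a deterministic finite function $\Phi\ge0$, depending on $N$ and $k$, with $\int\Phi\,d\mu\le1$ and the following property. For every $z$ and every $\ell\ge1$, with probability at least $1-e^{-\ell}$,*
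$$U_N(z)\le S_N(z)+2Lr+CL\sqrt{\Phi(z)\min\{B_1,B_2\}},$$
*where*
$$B_1=e^{2\ell/k}\Big(D^2+\frac{\tau^2k\log M}{N}\Big),\qquad B_2=M\Big(D^2+\frac{\tau^2(k+\ell)}N\Big).$$

With $k=\lceil\ell\rceil\le N/4$, this gives the rate $\eta^{-1/2}(D+\tau\sqrt{\ell\log M/N})$ for all $\eta$ at once. Hence it is enough to prescribe either $\eta$ or $\ell$. Theorem 6 will show that leaving both free is much more expensive.

### 4.2. Guarantees for Fitted Candidates

We next turn to the setting of (2), in which the estimators $\widehat f_{m,N}$ are fitted to $\mathcal D_N$ itself. Let $f_1^\star,\dots,f_M^\star$ be deterministic functions with $\|f_m^\star-f^\star\|_\infty<\infty$, at least one of which equals $f^\star$. Put
$$\delta_N(\Delta)=\operatorname{Prob}\big(\max_m\|\widehat f_{m,N}-f_m^\star\|_\infty>\Delta\big),\qquad G=\min\{D(f_m^\star):D(f_m^\star)>0\},$$
with $\min\emptyset=\infty$. Assumption 6 of Tsang et al. (2026) gives an exponential bound on $\delta_N(\Delta)$.

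Fit the models to the first $\lfloor N/2\rfloor$ observations, and compute $p^1$ for these fits from the remaining observations. Then apply the localization in Definition 2.1 and solve (3), using the full-sample fits $\widehat f_{m,N}$ and all $N$ observations in both steps.

**Theorem 3.** *Suppose that Assumptions 1 and 2(a) hold, $\tau\ge4\max_m\|f_m^\star-f^\star\|_\infty$, and $N\ge8$. For the construction above, a.e. $z$, and $0<\Delta\le\min\{\tau/4,G/20\}$,*
$$\operatorname{Prob}\big(U_N(z)>S_N(z)+2Lr+10L\Delta\big)\le\delta_N(\Delta)+\delta_{\lfloor N/2\rfloor}(\Delta)+2M\exp\Big(-\frac{NG^2}{2^{14}\tau^2}\Big).$$

*Remark 1.* The choice $\tau=\log N$ meets the conditions on $\tau$ for all large $N$. Suppose that $\delta_N(\Delta)\to0$ for every $\Delta>0$ and that $S_N(z)$ and $r$ tend to zero in probability. Then so does $U_N(z)$. If $\mathcal X$ is compact and $h^\star$ is continuous, the deviation of the solution set of (3) from that of (1) also tends to zero in probability. For i.i.d. data, our weights thus yield the conclusions of Theorems 5–7 of Tsang et al. (2026) without an assumption of weight consistency.

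Uniform convergence is unnecessary if the models can be refitted. Let $\ell\ge1$, $k=\lceil\ell\rceil\le N/8$, and $n=\lfloor N/(8k)\rfloor$. In each of $k$ disjoint blocks of size $8n$, fit the $M$ models to $4n$ observations and compute their block weight from the other $4n$. Pool the $kM$ fitted functions, dividing each weight by $k$. Localize as in Definition 2.1 and solve (3), using only the $N'=4nk\ge N/4$ observations not used for fitting.

**Theorem 4.** *Suppose that Assumptions 1 and 2(a) hold and that the fitted functions satisfy Assumption 2(b) almost surely. For this construction, there is a deterministic $\Phi\ge0$ with $\int\Phi\,d\mu\le1$ such that, for every $z$, with probability at least $1-e^{-\ell}$ over all the data,*
$$U_{N'}(z)\le S_{N'}(z)+2Lr+CL\sqrt{\Phi(z)\Big(\min_m\mathbb E\|\widehat f_{m,4n}-f^\star\|_{L^2(\mu)}^2+\frac{\tau^2\ell\log M}N\Big)}.$$

## 5. Minimax Optimality

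Our lower bounds hold already for the scalar problem
$$\mathcal X=[0,1],\qquad\Xi=\mathbb R,\qquad c(x,\xi)=x\xi,\qquad\varepsilon\sim\mathcal N(0,\tau^2),\tag{5}$$
which has $L=1$ and satisfies Assumption 2(a). An *instance* consists of $\mu$, $f^\star$, and $M$ candidates satisfying Assumption 2(b).

A *procedure* is any possibly randomized rule that maps $(\mathcal D_N,z)$ to a value $\widehat v$ or a decision $\widehat x$. It may use $\mu$, $\tau$, and the candidates, and it need not have the form (3). Its loss $\mathcal L(z)$ is $|\widehat v-v^\star(z)|$ in the first case and $h^\star(\widehat x)-v^\star(z)$ in the second. The results below hold for each of the two losses.

**Theorem 5.** *Fix $M\ge2$, $N\ge1$, $\ell\ge3$, and a procedure for (5).*

*(i) For every $\eta\in(0,1/5]$ and $D_0\ge0$, there are an instance with $D\le D_0$ and a set of covariates of probability greater than $\eta$ on which*
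$$\operatorname{Prob}\Big(\mathcal L(z)\ge c_0\min\Big\{\tau,\ \eta^{-1/2}\Big(D_0+\tau\sqrt{\ell\log M/N}\Big)\Big\}\Big)>e^{-\ell}.$$

*(ii) Suppose that $\mathbb E\int\mathcal L^2d\mu\le A\tau^2/N$ on every instance with $D=0$. If $\ell>256A$ and $N\ge M\ell$, there are an instance with $D=0$ and a set of covariates of probability at least $1/4$ on which*
$$\operatorname{Prob}\Big(\mathcal L(z)\ge\tfrac\tau8\sqrt{M\ell/N}\Big)>e^{-\ell}.$$

Part (i) matches Theorem 1 with $\eta_0=\eta$ and $r=0$, combined with $T_N\le\tau$. In particular, the product $\ell\log M$ cannot be replaced by a sum.

Part (ii) applies with $A=C\log M$ to any aggregate $\widehat f$ with optimal mean-square risk, because the value $\min\{0,\widehat f(z)\}$ and the decision $\mathbf 1\{\widehat f(z)<0\}$ both have loss at most $|\widehat f(z)-f^\star(z)|$. For large $M$, such rules cannot attain Theorem 1. Conversely, the multiscale weights with $\eta_0=1/5$ must give up optimal mean-square error.

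Finally, we consider one procedure that must serve a range of requirements. Let $\Pi$ be the infimum of all $H$ for which some procedure satisfies
$$\mu\Big\{z:\operatorname{Prob}\Big(\mathcal L(z)^2>\frac{H\tau^2\ell}{\eta N}\Big)>e^{-\ell}\Big\}\le\eta\tag{6}$$
on every instance with $D=0$, for all $\eta\in[\eta_1,\eta_2]$ and all $\ell\in[\ell_1,\ell_2]$.

**Theorem 6.** *Let $M\ge2$, $0<\eta_1\le\eta_2\le1/5$, and $3\le\ell_1\le\ell_2$. Put*
$$R=\min\Big\{M,\frac{\eta_2}{\eta_1},\frac{\ell_2}{\ell_1}\Big\},\qquad\Gamma=\frac{R\log M}{\log(1+R)}.$$
*If $N\ge\Gamma\ell_2/\eta_2$, then $\Gamma/1280\le\Pi\le C\Gamma$. The upper bound is attained by (3) with $r=0$ and the weights of Definition 2.1 or 2.2.*

The price of model uncertainty is therefore of order $\log M$ when either range is a single point. It is of order $M$ when both ranges span a factor of $M$.

## 6. Conclusion

For i.i.d. data, localizing the weights at the observed covariate turns the finite-sample guarantee for MUR-SAA into an explicit oracle inequality. For fixed candidates satisfying Assumption 2, the resulting rate is minimax optimal. Our constants are not optimized, and the lower bounds concern worst-case instances. Dependent data, heteroscedastic noise, and a data-driven choice of $\tau$ that preserves the optimal rate remain open.

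## Appendix A. Mathematical Proofs

### Appendix A.1. Proof of Proposition 1

*Proof.* The projection is nonexpansive, so
$$|\widehat h_N(f;x)-\widehat h_N(f';x)|\le L\,d_z(f,f')\le2L\|f-f'\|_\infty .$$
Integrating the last bound against couplings gives $|\widehat H(x)-\sum_m\widehat w_m\widehat h_N(f_m;x)|\le2Lr$. By the first bound, the weighted sum is within $LT_N(z)$ of $\widehat h_N(f^\star;x)$. This proves (i).

Two sets of $p$-mass greater than $1/2$ intersect. Together with the triangle inequality, this gives
$$d_z(f,f')\le\rho_p(f)+\rho_p(f'),\qquad\rho_p(f)\le d_z(f,f')+\rho_p(f').\tag{A.1}$$
Every model in the support of $\widehat w$ is within $\rho_p(f_{\widehat m})$ of $f_{\widehat m}$, so the first claim in (ii) follows from (A.1). Some $m$ has $d_z(f_m,f^\star)\le\rho_p(f^\star)$, and hence $\rho_p(f_m)\le2\rho_p(f^\star)$. This proves the second claim. □

### Appendix A.2. Auxiliary Results

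Fix $m_0$ with $D_{m_0}=D$. Define $e_m(z)=\mathbb E\|g_m(z)-g_m(Z)\|$. By Jensen's inequality, $\int e_m^2\,d\mu\le D_m^2$. In the next lemma, $\pi_t$ is computed from an infinite i.i.d. sequence.

**Lemma 1.** *Under Assumptions 1–2, for all $n,t\ge1$ and $m\in[M]$,*
$$\sum_{t'=1}^n\sum_{m'}\mathbb E[\pi_{t',m'}]D_{m'}^2\le3nD^2+342\,\tau^2\log M,\tag{A.2}$$
$$\mathbb E[\pi_{t,m}]\le\exp\Big(-\frac{(t-1)(D_m^2-5D^2)}{512\,\tau^2}\Big).\tag{A.3}$$

*Proof.* For one pair of observations, write $\zeta=\varepsilon-\varepsilon'$ and $a_m=g_m(Z)-g_m(Z')$. These are independent, $\zeta$ is symmetric, and $\|a_m\|\le\tau$. The loss of model $m$ is $\psi(\zeta-a_m)$. Replacing it by $W_m=\psi(\zeta-a_m)-\psi(\zeta)$ does not change the weights.

The function $\psi$ is convex and even. Its gradient is the projection onto the ball of radius $2\tau$. Hence $|W_m|\le2\tau\|a_m\|$ and
$$0\le W_m+\langle\nabla\psi(\zeta),a_m\rangle\le\|a_m\|^2/2,$$
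with equality on the right when $\|\zeta\|\le\tau$. The inner product has mean zero. By Assumption 2(a),
$$D_m^2/4\le\mathbb EW_m\le D_m^2/2,\qquad\mathbb EW_m^2\le4\tau^2D_m^2,\qquad|W_m|\le2\tau^2.\tag{A.4}$$

Let $W_{t,m}$ be the value of $W_m$ on the $t$th pair. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$\log\sum_m\pi_{t,m}e^{-\lambda W_{t,m}}\le-\lambda\sum_m\pi_{t,m}(W_{t,m}-\lambda W_{t,m}^2).$$
Summed over $t\le n$, the left side telescopes to $\log\big(M^{-1}\sum_me^{-\lambda\sum_tW_{t,m}}\big)$. This is at least $-\log M-\lambda\sum_tW_{t,m_0}$. The vector $\pi_t$ is independent of the $t$th pair, so taking expectations and using (A.4) yields
$$\frac3{16}\sum_{t\le n}\sum_m\mathbb E[\pi_{t,m}]D_m^2\le\frac{nD^2}2+64\tau^2\log M.$$
This proves (A.2).

Next, $\pi_{t,m}\le\exp(-\lambda\sum_{s<t}(W_{s,m}-W_{s,m_0}))$. The same elementary inequality and (A.4) give
$$\mathbb Ee^{-\lambda(W_m-W_{m_0})}\le1-\lambda\Big(\frac{D_m^2}4-\frac{D^2}2\Big)+8\lambda^2\tau^2(D_m^2+D^2)=1-\frac{D_m^2-5D^2}{512\tau^2}.$$
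Independence of the pairs proves (A.3). □

For fixed $z$, define the mean block weight and its mass on inaccurate models by
$$\overline\pi^{\,k}_m=\frac1{n_k}\sum_{t=n_k+1}^{2n_k}\mathbb E[\pi_{t,m}],\qquad\theta_k(y)=\sum_{m:\,e_m(z)>y}\overline\pi^{\,k}_m .$$

**Lemma 2.** *Under Assumptions 1–2, let $y\ge0$ and $u>0$. With probability at least $1-(4\theta_k(y))^{k/2}-Me^{-2Nu^2/\tau^2}$,*
$$\rho_k(f^\star)\le y+u\qquad\text{and}\qquad d_z(f_m,f^\star)\le e_m(z)+u\ \text{ for all }m.$$

*Proof.* The quantity $d_z(f_m,f^\star)$ is an average of $N$ i.i.d. variables in $[0,\tau]$ with mean $e_m(z)$. By Hoeffding's inequality, the second assertion fails with probability at most $Me^{-2Nu^2/\tau^2}$.

Let $X_j$ be the mass that the $j$th block weight gives to $\{m:e_m(z)>y\}$. The $X_j$ are i.i.d. in $[0,1]$ with mean $\theta=\theta_k(y)$. If $\theta>0$, convexity gives $\mathbb E\theta^{-X_j}\le1+\theta(\theta^{-1}-1)\le2$. By Markov's inequality,
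$$\operatorname{Prob}\Big(\sum_jX_j\ge k/2\Big)\le(4\theta)^{k/2}.$$
This also holds if $\theta=0$. Outside the two failure events, more than half of the mass of $p^k$ lies within $y+u$ of $f^\star$. □

### Appendix A.3. Proof of Theorem 1

*Proof.* By Proposition 1(i), it suffices to bound $T_N(z)$.

*Step 1: the exceptional set.* Let $n_\star=\lfloor\tau^2\log M/D^2\rfloor$, with $n_\star=\infty$ if $D=0$. Define
$$\Phi(z)=\frac1{350}\left[\frac{e_{m_0}(z)^2}{D^2}+\frac1{\tau^2\log M}\sum_{t=1}^{2n_\star}\sum_m\mathbb E[\pi_{t,m}]\,e_m(z)^2\right].$$
The first term in brackets has integral at most 1. The second has integral at most 348 by (A.2), using monotone convergence if $D=0$. Hence $\int\Phi\,d\mu\le1$. Because (A.2) is cumulative in $t$, this one function controls all scales, and no union of exceptional sets is needed.

Fix $z$ with $\Phi(z)\le1/\eta$, and put $\gamma=\log(e\eta/\eta_0)\ge1$. Then $\eta_0\Phi(z)\le e^{1-\gamma}$ and $1/\eta_0\ge e^{\gamma-1}\ge\gamma$.

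*Step 2: individual scales.* Let $k\in\mathcal K$ satisfy $k\ge ND^2/(4\tau^2\log M)$, so that $n_k\le n_\star$. Both $e_{m_0}(z)^2$ and $\sum_m\overline\pi^{\,k}_me_m(z)^2$ are then at most
$$\frac{350\,\Phi(z)\tau^2\log M}{n_k}\le0.07\,\eta_0\Phi(z)s_k^2\le\tfrac14e^{-\gamma}s_k^2.$$
By Markov's inequality, for every $y>0$,
$$4\theta_k(y)\le e^{-\gamma}s_k^2/y^2,\qquad e_{m_0}(z)^2\le e^{-\gamma}s_k^2.\tag{A.5}$$

Let $E_k$ be the event that $\rho_k(f^\star)\le2s_k$ and $d_z(f_{m_0},f^\star)\le2s_k$. Lemma 2 with $y=u=s_k$ gives
$$\operatorname{Prob}(E_k^c)\le e^{-\gamma k/2}+M\exp(-80000\,k\log M/\eta_0)\le2e^{-\gamma k/2}.$$
Let $F_k$ be the intersection of the events $E_{k'}$ over $k'\in\mathcal K$ with $k'\ge k$. Summing a geometric series gives
$$\operatorname{Prob}(F_k^c)\le\frac{2e^{-\gamma k/2}}{1-e^{-1/2}}\le e^{2-\gamma k/2}.\tag{A.6}$$
On $F_k$, (A.1) shows that $m_0\in\mathcal I_k$. Hence $\widehat k\le k$ and $\widehat m\in\mathcal I_k$. Using (A.1) again,
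$$T_N(z)\le\rho_{\widehat k}(f_{\widehat m})+\rho_k(f_{\widehat m})+\rho_k(f^\star)\le4s_{\widehat k}+4s_k+2s_k\le10s_k.\tag{A.7}$$

*Step 3: choice of scale.* Put $k_0=\max\{6\ell/\gamma,\ ND^2/(4\tau^2\log M)\}$.

Suppose first that $k_0\ge1/2$. Let $k$ be the smallest element of $\{1,2,4,\dots\}$ with $k\ge k_0$. Then $k\le2k_0$, so
$$s_k^2\le\frac C{\eta_0}\Big(D^2+\frac{\tau^2\ell\log M}{\gamma N}\Big).$$
If $k\le N/4$, then (A.6)–(A.7) give $T_N(z)\le10s_k$ with failure probability at most $e^{2-3\ell}\le e^{-\ell}$. If $k>N/4$, then $T_N(z)\le\tau\le s_k$. Both cases give (4).

Suppose now that $k_0<1/2$, so that $\gamma>12\ell$ and Step 2 applies with $k=1$. Use Lemma 2 with $k=1$ and $y=u=s_1/\sqrt\gamma$. By (A.5), we have $e_{m_0}(z)\le y$, and the failure probability is at most
$$(\gamma e^{-\gamma})^{1/2}+M\exp\big(-80000\log M/(\eta_0\gamma)\big)\le2e^{-\gamma/4}.$$
Here we used $\gamma\le e^{\gamma/2}$ and $1/(\eta_0\gamma)\ge e^{\gamma-1}/\gamma\ge\gamma$.

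If this event and $F_1$ both occur, then $\widehat k=1$ and $m_0\in\mathcal I_1$. Therefore $\rho_1(f_{\widehat m})\le\rho_1(f_{m_0})\le4y$, and Proposition 1(ii) gives $T_N(z)\le10s_1/\sqrt\gamma$. The total failure probability is at most
$$e^{2-\gamma/2}+2e^{-\gamma/4}\le3e^{-3\ell}\le e^{-\ell}.$$
This again gives (4). □

### Appendix A.4. Proof of Theorem 2

*Proof.* Let $n=n_k$, $\sigma=2\ell/k+\log16$, and $u^2=\tau^2(\ell+\log(2M))/(2N)$. If $\theta_k(y)\le e^{-\sigma}$, both failure probabilities in Lemma 2 are at most $e^{-\ell}/2$. Proposition 1(ii) then gives
$$\operatorname{Prob}\big(T_N(z)>5(y+u)\big)\le e^{-\ell}.\tag{A.8}$$
We exhibit two suitable values of $y$.

First, let $Q(z)=\sum_m\overline\pi^{\,k}_me_m(z)^2$. By (A.2),
$$\int Q\,d\mu\le\overline Q:=6D^2+342\tau^2\log M/n.\tag{A.9}$$
By Markov's inequality, $y_1^2=e^\sigma Q(z)$ is suitable.

Second, let $\omega^2=D^2+\tau^2/n$ and
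$$\Psi(z)=\sum_m\frac{e_m(z)^2}{D_m^2+\omega^2},\qquad y_2^2=\Psi(z)\Big(6\omega^2+\frac{512\tau^2\sigma}n\Big).$$
Then $\int\Psi\,d\mu\le M$. If $\Psi(z)=0$, then $\theta_k(y_2)=0$. Otherwise, let $\alpha_m$ be the $m$th summand of $\Psi(z)$ divided by $\Psi(z)$, so that $\sum_m\alpha_m=1$. If $e_m(z)>y_2$, then $\alpha_m\in(0,1]$ and
$$D_m^2+\omega^2>\frac{6\omega^2+512\tau^2\sigma/n}{\alpha_m},\qquad\text{so}\qquad D_m^2-5D^2>\frac{512\tau^2\sigma}{n\alpha_m}.$$
Now (A.3) gives $\overline\pi^{\,k}_m\le e^{-\sigma/\alpha_m}\le\alpha_me^{-\sigma}$. The last step holds because $\sigma\ge1$ and $e^{1/\alpha_m-1}\ge1/\alpha_m$. Summing over $m$ shows that $y_2$ is suitable.

Set $\Phi=\frac13(1+Q/\overline Q+\Psi/M)$. Then $\int\Phi\,d\mu\le1$ and $y_j^2\le C\Phi(z)B_j$ for $j=1,2$. Since $ke^{2\ell/k}\ge k+2\ell$ and $\Phi\ge1/3$, we also have $u^2\le C\Phi(z)\min\{B_1,B_2\}$. Apply (A.8) with $y=\min\{y_1,y_2\}$, and then Proposition 1(i). □

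### Appendix A.5. Proof of Theorem 3

*Proof.* Let $\mathcal M_1=\{m:D(f_m^\star)=0\}$. Condition on the first half of the data, and suppose that every half-sample fit is within $\Delta$ of the corresponding $f_m^\star$ in supremum norm. These fits satisfy Assumption 2(b), because the oscillation of their errors is at most $\tau/2+2\Delta\le\tau$.

Suppose that $G<\infty$. Since $|D(f)-D(f')|\le2\|f-f'\|_\infty$, the fits have $D\le G/10$, and $D_m\ge9G/10$ for $m\notin\mathcal M_1$. Thus $D_m^2-5D^2\ge G^2/2$ for these $m$. The block formed from the second half has $n\ge N/16$. By (A.3) and Markov's inequality, the conditional probability that $\sum_{m\notin\mathcal M_1}p_m^1\ge1/2$ is at most
$$2M\exp\big(-NG^2/(2^{14}\tau^2)\big).$$
If $G=\infty$, this probability is zero.

For $m\in\mathcal M_1$, the function $f_m^\star-f^\star$ is $\mu$-a.e. constant. Hence, for a.e. $z$, we have $d_z(f_m^\star,f^\star)=0$ almost surely. If every full-sample fit is also within $\Delta$ of the corresponding $f_m^\star$, then $d_z(\widehat f_{m,N},f^\star)\le2\Delta$ for all $m\in\mathcal M_1$.

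Outside the three failure events, the majority radius of $f^\star$ for the full-sample fits is therefore at most $2\Delta$. Proposition 1 completes the proof. □

### Appendix A.6. Proof of Theorem 4

*Proof.* Let $w_{j,m}$ be the block weight of fitted model $m$ in block $j$. Let $e_{j,m}(z)$ be the function $e_m(z)$ for that fit, and put $Q(z)=\mathbb E\sum_mw_{1,m}e_{1,m}(z)^2$. Applying (A.9) conditionally on the fitting data and then averaging gives
$$\int Q\,d\mu\le\overline Q:=12\min_m\mathbb E\|\widehat f_{m,4n}-f^\star\|^2_{L^2(\mu)}+342\tau^2\log M/n.$$

Take $y^2=16e^2Q(z)$. The variables $X_j=\sum_mw_{j,m}\mathbf 1\{e_{j,m}(z)>y\}$ are i.i.d. in $[0,1]$, with mean at most $e^{-2}/16$. As in Lemma 2, $\operatorname{Prob}(\sum_jX_j\ge k/2)\le e^{-\ell}/2$.

Given all the fitting data, the other $N'$ covariates are i.i.d. with law $\mu$. Put $u^2=\tau^2(\ell+\log(2kM))/(2N')$. By Hoeffding's inequality, with probability at least $1-e^{-\ell}/2$, each of the $kM$ fits is within $d_z$-distance $e_{j,m}(z)+u$ of $f^\star$.

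Proposition 1(ii) now gives $T_{N'}(z)\le5(y+u)$ with probability at least $1-e^{-\ell}$. Set $\Phi=(1+Q/\overline Q)/2$. The claim follows from Proposition 1(i), since $1/n\le32\ell/N$ and $u^2\le C\tau^2\ell\log M/N$. □

### Appendix A.7. Proof of Theorem 5

All our lower bounds use one family. Fix integers $b\ge2$ and $q\ge1$, a mass $\alpha\in(0,1]$, and an amplitude $\nu>0$. Let $\mathcal Z=([q]\times[b])\cup\{o\}$. Give each cell $(j,s)$ probability $\alpha/(qb)$, and give $o$ the remaining probability. For $a\in[b]^q$, define
$$f_a(o)=0,\qquad f_a(j,s)=\begin{cases}\nu,&s=a_j,\\-\nu,&s\ne a_j.\end{cases}$$
Write $\operatorname{Prob}_a$ for probability under $f^\star=f_a$. The candidates supplied to the procedure will not depend on $a$.

**Lemma 3.** *Suppose that $\ell\ge3$ and $16N\alpha\nu^2\le qb\tau^2\ell$. For every procedure, there is an $a$ for which at least one of the following holds:*

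*(A) $\mu\{z:\operatorname{Prob}_a(\mathcal L(z)\ge\nu/2)>1/2\}\ge\alpha/(2b)$;*

*(B) $\mu\{z:\operatorname{Prob}_a(\mathcal L(z)\ge\nu/2)>e^{-\ell}\}\ge\alpha/4$.*

*Proof.* In problem (5), $v^\star(z)=\min\{0,f^\star(z)\}$. Say that the procedure declares a cell positive if $\widehat v>-\nu/2$, or, for decisions, if $\widehat x<1/2$. Otherwise it declares the cell negative. A wrong declaration implies $\mathcal L(z)\ge\nu/2$.

Call a pair $(a,j)$ *missed* if, under $\operatorname{Prob}_a$, the cell $(j,a_j)$ is declared positive with probability less than $1/2$. If at least half of the $qb^q$ pairs are missed, some $a$ has at least $q/2$ missed rows. This gives (A).

Otherwise, more than half of the pairs $(a',j)$ are not missed. Take such a pair, and let $a$ differ from $a'$ exactly in coordinate $j$. The two regression functions differ by $2\nu$ on two cells, so the Kullback–Leibler divergence satisfies
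$$\mathrm{KL}(\operatorname{Prob}_{a'}\|\operatorname{Prob}_a)=\frac{4N\alpha\nu^2}{qb\tau^2}\le\frac\ell4.$$
Let $E$ be the event that $z=(j,a_j')$ is declared positive. The data-processing inequality gives
$$\frac\ell4\ge\operatorname{Prob}_{a'}(E)\log\frac1{\operatorname{Prob}_a(E)}-\log2.$$
Since $\operatorname{Prob}_{a'}(E)\ge1/2$, we get $\operatorname{Prob}_a(E)\ge e^{-\ell/2}/4>e^{-\ell}$. Under $a$, this declaration is wrong.

The pair $(a,z)$ determines $(a',j)$, so we have found more than $qb^q(b-1)/2$ distinct pairs $(a,z)$ with this property. Some $a$ therefore has more than $q(b-1)/2$ such cells. Their total probability is at least $\alpha/4$, which gives (B). □

*Proof of Theorem 5.* For (i), take $b=2$ and $\alpha=5\eta$. Either alternative in Lemma 3 then yields a set of probability at least $5\eta/4$ on which $\operatorname{Prob}_a(\mathcal L(z)\ge\nu/2)>e^{-\ell}$. We apply this in two ways.

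First, take $q=\lfloor\log_2M\rfloor$ and $\nu^2=\min\{\tau^2/16,\ q\tau^2\ell/(8\alpha N)\}$. Use all the $f_a$ as candidates, with repetitions to reach $M$. Then $D=0$, and Assumption 2(b) holds because $4\nu\le\tau$.

Second, if $D_0>0$, let every candidate be zero and take $\nu^2=\min\{\tau^2/16,\ D_0^2/(2\alpha)\}$. Then Assumption 2(b) holds and $D^2\le2\alpha\nu^2\le D_0^2$. Lemma 3 applies once $q$ is large enough.

Choosing the construction with the larger $\nu$ proves (i).

For (ii), take $q=1$, $b=M$, $\alpha=1$, and $\nu^2=M\tau^2\ell/(16N)\le\tau^2/16$, with the $f_a$ as candidates. Alternative (A) would give
$$\mathbb E\int\mathcal L^2d\mu\ge\frac{\nu^2}{16M}=\frac{\tau^2\ell}{256N}>\frac{A\tau^2}N.$$
Hence (B) holds, which is the claim. □

### Appendix A.8. Proof of Theorem 6

*Proof.* We first prove the lower bound. Let $b=\max\{2,\lfloor R\rfloor\}\le M$ and $q=\lfloor\log M/\log b\rfloor\ge1$. We have $R/2\le b\le2R$ and $b\le1+R\le b^2$. It follows that $\Gamma/4\le qb\le4\Gamma$. Set
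$$\alpha=5\eta_2,\qquad\nu^2=\frac{qb\tau^2\ell_2}{80\eta_2N}.$$
The condition on $N$ gives $\nu\le\tau/4$. Use the $b^q\le M$ functions $f_a$ as candidates, with repetitions. Apply Lemma 3 with $\ell=\ell_2$ to a procedure satisfying (6).

If (B) holds, then (6) at $(\eta_2,\ell_2)$ forces $\nu^2/4\le H\tau^2\ell_2/(\eta_2N)$, because $\alpha/4>\eta_2$. Thus $H\ge qb/320$.

If (A) holds, take $\eta=2\eta_2/b$. This lies in $[\eta_1,\eta_2]$ and is smaller than $\alpha/(2b)$. Now (6) at $(\eta,\ell_1)$ forces
$$H\ge\frac{q\ell_2}{160\,\ell_1}\ge\frac{qR}{160}\ge\frac{qb}{320}.$$
In both cases $H\ge\Gamma/1280$.

We now prove the upper bound. In problem (5), $\mathcal L(z)\le2U_N(z)$, and $S_N(z)$ is the absolute value of the average of the $N$ noise terms. Hence $\operatorname{Prob}(S_N(z)^2>4\tau^2\ell/N)\le2e^{-2\ell}$.

We apply Theorem 1 or 2 at level $2\ell$ on the set $\{\Phi\le1/\eta\}$, whose complement has probability at most $\eta$. The total failure probability is at most $3e^{-2\ell}\le e^{-\ell}$. It remains to bound the square of the last term in the relevant theorem by $C\Gamma\tau^2\ell/(\eta N)$.

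*Case $R=M$.* Use Theorem 2 with $k=1$ and the bound $B_2$. This suffices because $M\le2\Gamma$.

*Case $R=\eta_2/\eta_1$.* Use Theorem 1 with $\eta_0=\eta_1$. With $u=\eta/\eta_1\in[1,R]$, the squared term is at most
$$\frac{C\tau^2\ell\log M}{\eta N}\cdot\frac u{\log(eu)}.$$
The last factor is nondecreasing for $u\ge1$, so it is at most $R/\log(1+R)$.

*Case $R=\ell_2/\ell_1$.* Take $k=\lceil4\ell_2/\log(eR)\rceil$. Since $\ell_2\ge R\ge\log(eR)$, we have $k\le5\ell_2/\log(eR)$. The function $\ell\mapsto(\ell_2/\ell)(eR)^{\ell/\ell_2}$ is log-convex. It equals $eR$ at $\ell_2$, and it equals $R(eR)^{1/R}\le eR$ at $\ell_1$. Therefore, throughout $[\ell_1,\ell_2]$,
$$ke^{4\ell/k}\log M\le\frac{5eR\,\ell\log M}{\log(eR)}\le5e\,\Gamma\ell.$$
If $k\le N/4$, the bound $B_1$ in Theorem 2 gives the claim. If $k>N/4$, the same inequality gives $\tau^2\le C\Gamma\tau^2\ell/N$. Any weights then suffice, by Proposition 1(i) and $T_N\le\tau$. □
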